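# How Long Can an Agent Tell Itself from an Imitator? The Query Complexity of the Generalized Turing Test

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Generalized Turing Test with Querying (GTTQ), an imitator talks to a specimen of an agent $B$ and then tries to pass as $B$ before another instance of $B$. We ask how many such conversations an agent can withstand when $k$ bits of its description are unknown to the imitator. The answer depends on the probability $\sigma$ that the agent rejects a genuine copy of itself. For all small $\epsilon$, down to $2^{-\Omega(k)}$, the worst-case number of conversations needed to reduce the distinguishing advantage to $\epsilon$ is

$$\Theta\!\left(\frac{k}{\epsilon\,\ln\big(e/\max\{\sigma,\epsilon\}\big)}\right),$$

regardless of the length of the conversations. Earlier results on impersonation and imitation learning give $O(k/\epsilon^2)$ in general and $O(k/\epsilon)$ when $\sigma=0$. We improve both and prove matching lower bounds. In particular, an agent that sometimes rejects itself can outlast every agent that never does, by a factor of order $\log(1/\epsilon)$. The upper bound uses an inequality from the theory of coin flipping. The lower bound uses an agent that answers each challenge with anything except a secret word.

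## 1 Introduction

Turing's imitation game has a human judge decide whether its interlocutor is human (Turing, 1950). Mitropolsky et al. (2026) replace the human with an arbitrary agent $B$, which must tell another instance of $B$ from an imitator. They observe that $B$ can win this game with a stored password, and that the password is useless in their querying variant, where the imitator first talks to a specimen of $B$.

A better-designed agent would give up its secret more slowly. How slowly is possible? **This work determines, up to constant factors, how many specimen conversations an agent with a $k$-bit secret can withstand** (Theorem 1).

One would expect $k/\epsilon^2$, the cost of learning one of $2^k$ randomized behaviors to statistical distance $\epsilon$. But the GTTQ has a special feature. The target is also the judge, so the specimen can be asked to judge. In Section 3.1, **we show that $n$ conversations reduce the advantage to at most $k\ln 2/(n+1)$**. The reason is that an imitator is caught only where it has misjudged both how $B$ answers and how $B$ judges. Each error can be of order $\sqrt{k/n}$, but the advantage behaves like their product. The bound extends to the Universal Turing Test (UTT), in which the distinguisher is a separate agent of arbitrary complexity.

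Does it matter whether $B$ reliably recognizes itself? Language models differ widely here. In the experiments of Mitropolsky et al., one frontier model accepts itself in 39 of 40 trials and another in 7 of 39. In Section 3.2, **we prove that reliable self-recognition is a weakness**. Against an agent that rarely rejects itself, an imitator that steers its practice conversations gains a further logarithmic factor.

Finally, in Section 3.3, **we construct agents that attain these bounds at every self-rejection rate**. They use one challenge and one reply.

## 2 Related Work

Mitropolsky et al. (2026) define the GTTQ, the UTT, and a variant in which the advantage is a function of the query budget. They prove no rate for this function, and they list stronger password attacks and the UTT with querying as open directions. Rimoldi et al. (2026) train an imitator on the target's own verdicts, an empirical counterpart of the access we use.

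The closest general result is due to Naor and Rothblum (2006): an eavesdropper can impersonate a party with a $k$-bit secret after $O(k/\epsilon^2)$ observations. Qian and Zhandry (2026) obtain $O(kt/\epsilon^2)$ for $t$-message conversations and quantum secrets. Both allow the secret to evolve, which we do not. For authentication codes that always accept valid messages, entropy bounds give advantage $O(k/n)$ (Rosenbaum, 1993; Maurer, 2000). Safavi-Naini and Wild (2008) study such codes under authentication and verification queries.

In imitation learning, Foster et al. (2024) show that the rate $\sqrt{k/n}$ is tight for stochastic experts when rewards are unobserved. Joshi et al. (2025) interpolate between this rate and the rate $k/n$ for optimal experts. Our imitator escapes the lower bound because it sees verdicts. To our knowledge, neither the tight rate under active querying nor the benefit of false rejections was known.

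We borrow several techniques. Charging the loss of posterior sampling to information gain is due to Russo and Van Roy (2016); see Lattimore and Szepesvári (2019) for its combination with minimax duality. The product structure of transcripts is standard in communication complexity (Bar-Yossef et al., 2004). Lemma 6 is a classical, real-valued form of Kitaev's coin-flipping inequality (see Ambainis et al., 2004). Logarithmic savings from unbalanced queries appear in exact learning of deterministic concepts (Hegedűs, 1995).

## 3 Theory of Self-Recognition under Querying

A conversation is a path in a finite tree whose internal nodes belong either to the *judge* or to the *responder*. Each leaf $\tau$ is a transcript and includes the judge's verdict $v(\tau)\in\{0,1\}$, where $1$ means "accept". No bound below depends on the size of the tree. Appendix B.4 treats unbounded conversations.

A strategy gives the distribution of a party's next message conditional on the conversation so far. This covers agents with private memory and randomness. For a judge strategy $J$, let $J(\tau)$ be the product of the probabilities of its moves along $\tau$. Define $R(\tau)$ likewise for a responder strategy. The transcript then has distribution $J(\tau)R(\tau)$, and the acceptance probability is

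$$a(J,R)=\sum_\tau v(\tau)J(\tau)R(\tau).$$

An average of such functions $J$, or of such functions $R$, is again a strategy: choose one at random at the start and follow it.

An agent $B$ follows a responder strategy $R_B$ by default, and a judge strategy $J_B$ when it receives the distinguisher instruction. Its *self-recognition probability* is $s_B=a(J_B,R_B)$.

**Definition 1 (Sessions).** A *session* is one conversation with a fresh specimen. As in Mitropolsky et al., the distinguisher instruction is an ordinary message. In each session, the imitator can therefore play either the judge against $R_B$ or the responder against $J_B$. After its sessions, the imitator $A$ faces a fresh $J_B$, whose advantage over random guessing is

$$d^q(A,B)=\tfrac12\big(s_B-\Pr[J_B\text{ accepts }A]\big).$$

**Definition 2 (Optimal advantage).** Let

$$\Delta(k,n,\sigma)=\sup_{\mathcal B}\ \inf_A\ \max_{B\in\mathcal B}\ d^q(A,B).$$

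Here $\mathcal B$ ranges over families of at most $2^k$ agents, all with $s_B\ge1-\sigma$. The imitator $A$ knows $\mathcal B$, uses at most $n$ sessions, and is computationally unbounded.

For $\sigma\in[0,1]$ and $x>0$, write

$$\lambda_\sigma(x)=1+\max\Big\{0,\ \ln\frac1{\max\{\sigma,x\}}\Big\},\qquad F_\sigma(x)=\frac{x}{\lambda_\sigma(x)},\qquad F_\sigma(0)=0.$$

**Theorem 1.** *There are absolute constants $c,C,k_0>0$ such that, for all integers $k\ge k_0$ and $k\le n\le 2^{k/10}$ and all $\sigma\in[0,1]$,*

$$c\,F_\sigma(k/n)\ \le\ \Delta(k,n,\sigma)\ \le\ C\,F_\sigma(k/n).$$

*Consequently, for $2^{-k/20}\le\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is an absolute constant, the least $n$ with $\Delta(k,n,\sigma)\le\epsilon$ is $\Theta\big(k/(\epsilon\lambda_\sigma(\epsilon))\big)$.*

The proof, completed in Appendix B.7, combines Theorems 7 and 8. The upper bound uses one specimen at a time. The lower bound allows the imitator to interleave its sessions.

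### 3.1 Letting the Specimen Judge

We prove the upper bounds in a more general game. In the *UTT with practice*, the judge is an arbitrary strategy $J$. It may depend on $B$ and is unknown to the imitator. Each session is held with a fresh instance of $J$ or of $R_B$, and the advantage is $\frac12(a(J,R_B)-\Pr[J\text{ accepts }A])$. The GTTQ is the case $J=J_B$.

**Theorem 2.** (Proof in Appendix B.3.) *Let $\mathcal B$ be a finite family with positive weights $w(B)$ summing to at most $1$. For every $n\ge0$ there is an $n$-session imitator such that, for every $B\in\mathcal B$ and every judge $J$, the advantage in the UTT with practice is at most*

$$\frac{\ln(1/w(B))}{n+1}.$$

Weighting agents by description length gives one imitator for all of them.

**Corollary 3.** (Proof in Appendix B.4.) *Fix a prefix-free encoding of agents by nonempty binary strings, and let $|B|$ be the length of $B$'s encoding. For every $n$ there is an $n$-session imitator $A_n$ with $d^q(A_n,B)\le |B|/(n+1)$ for every $B$ whose game against itself ends almost surely.*

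The ability to question the judge is essential.

**Proposition 4.** *Suppose the specimen cannot be made to judge. There is a family of $2^k$ agents with $s_B=1$ such that every $n$-session imitator leaves some member an advantage of at least $\frac14(1-n2^{1-k})$.*

*Proof.* For $u\in\{0,1\}^{k-1}$ and $b\in\{0,1\}$, let $B_{u,b}$ answer the opening message $u$ with $b$, and all other messages with a fixed symbol. As a judge, it sends $u$ and accepts only $b$. Choose $(u,b)$ uniformly. The imitator opens some session with $u$ with probability at most $n2^{1-k}$. Otherwise its final reply is independent of $b$. ∎

### 3.2 Why Self-Doubt Helps

Suppose the imitator holds a finitely supported belief $\pi$ about the pair $(\theta,J)$, where $\theta$ is the identity of the target. Let $\bar R=\mathbb E_\pi R_\theta$. This strategy samples a candidate target from the belief and acts as that candidate. Its expected shortfall is

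$$G(\pi)=\mathbb E_\pi\big[a(J,R_\theta)-a(J,\bar R)\big].$$

Let $\eta(\pi)$ be the largest mutual information, in nats, between $\theta$ and the transcript of one session. The maximum is over both roles and all strategies.

**Lemma 5.** (Proof in Appendix B.2.)

1. *Every belief satisfies $G(\pi)\le2\eta(\pi)$.*
2. *If $a(J,R_\theta)\ge1-\sigma$ on the support of $\pi$, then $G(\pi)\le18F_\sigma(\eta(\pi))$.*

The usual argument through Pinsker's inequality gives only $O(\sqrt\eta)$. Part 1 removes the square root by writing $G$ as a covariance between the judge's behavior and the responder's.

For part 2, the shortfall comes from rejected transcripts, and these are rare. We would like to conclude that a rejection is very informative. The obstacle is that a long conversation might, with small probability, reach a point where the imitator is moderately unsure of both parties. The next lemma says that an imitator could then steer toward such points in at least one of its two roles.

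**Lemma 6 (Coin-flipping inequality).** (Proof in Appendix B.1.) *For all strategies $J,R$ and all nonnegative functions $f,g$ on the leaves,*

$$\sum_\tau JRfg\ \le\ \Big(\max_{R'}\sum_\tau JR'f\Big)\Big(\max_{J'}\sum_\tau J'Rg\Big).$$

In coin flipping, $f$ and $g$ indicate an outcome that a cheater wants to force. We take them to be the information that a transcript reveals through each party's messages.

**Theorem 7.** (Proof in Appendix B.5.) *Let $|\mathcal B|\le2^k$, $n\ge k\ge1$ and $\sigma\in[0,1]$. There is an $n$-session imitator such that, for every $B\in\mathcal B$ and every judge $J$ with $a(J,R_B)\ge1-\sigma$, the advantage in the UTT with practice is at most $CF_\sigma(k/n)$, where $C$ is an absolute constant.*

### 3.3 The Best Password Is a Forbidden Word

A password is revealed the first time it is spoken. A word that the agent avoids leaks much more slowly.

**Definition 3 (Taboo agents).** For $h:[N]\to[q]$, the agent $B_h$ behaves as follows.

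- As a responder, it answers an opening message $x\in[N]$ with a uniform element of $[q]\setminus\{h(x)\}$. It answers all other messages with a fixed symbol.
- As a judge, it sends a uniform $x\in[N]$. It rejects if the reply is $h(x)$ or lies outside $[q]$. Otherwise it rejects with probability $\sigma$.

Thus $s_{B_h}=1-\sigma$. Intuitively, a reply leaks about $1/q$ nats, and an ignorant imitator says the forbidden word with probability $1/q$. If $\sigma=0$, a rejection identifies the word and leaks $\ln q$ nats. False rejections hide the true ones.

**Theorem 8.** (Proof in Appendix B.6.) *Let $k\ge k_0$, $k\le n\le2^{k/10}$ and $\sigma\le\frac12$. The following hold with an absolute constant $c>0$.*

1. *There is a family of at most $2^k$ taboo agents in which every $n$-session imitator leaves some member an advantage of at least $cF_\sigma(k/n)$.*
2. *For imitators that only relay messages between a judging specimen and a responding specimen, there is such a family with advantage at least $ck/n$.*

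By part 2, the logarithmic gain of Theorem 7 cannot be obtained by watching $B$ play against itself.

### 3.4 Counting Rounds, and Asking Exponentially Often

The asymptotic GTTQ of Mitropolsky et al. counts rounds instead of sessions. If conversations have at most $\ell$ rounds, a budget of $n$ rounds is worth $\Theta(n/\ell)$ sessions in Theorem 1. Indeed, a session costs $O(\ell)$ rounds, and a taboo agent can insist on $\ell-1$ dummy exchanges first, in both roles.

Some exponential limit on $n$ is necessary in Theorem 1.

**Proposition 9.** $\Delta(k,2^k-1,0)=0$.

*Proof.* Maintain the set $S$ of agents consistent with the replies seen so far. Call a leaf *safe* if $R_{B'}(\tau)>0$ for all $B'\in S$. By backward induction, either the responder can force a safe leaf or the judge can force an unsafe one.

In the second case, play the judge's forcing strategy against the specimen. This removes a member of $S$, and never removes the true agent $B$. When $|S|=1$ the first case holds, so it holds after at most $2^k-1$ sessions.

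Now play the responder's forcing strategy in the test. Almost surely the leaf reached has $J_B(\tau)R_B(\tau)>0$. Since $s_B=1$, every such leaf accepts. ∎

## 4 Discussion and Future Work

Against an unbounded imitator, the best distinguishing advantage is determined by the size of the secret, the number of specimen conversations, and the self-rejection rate. The optimal agents only look up a table, so resistance to querying need not reflect capability. When $n/k$ is large, a family with advantage of order $k/n$ must contain an agent that rejects itself with constant probability. Both facts bear on proposals to train distinguishers on this game.

Three questions remain. What is the rate for $\sigma>0$ when $n$ is far larger than $2^k$? Can our rate be attained efficiently, on average, if one-way functions do not exist? And does it hold for the quantum secrets of Qian and Zhandry, where transcripts lose their product structure?

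## Appendix A: Limitations

Our imitators are computationally unbounded. This is unavoidable if pseudorandom functions exist. We do not claim that $A_n$ in Corollary 3 is computable from $n$, and the families in Theorem 8 are obtained by random choice.

We use the signed advantage of Mitropolsky et al., averaged over the querying phase. The imitator is accepted almost as often as $B$, and possibly more often. We make no claim of statistical imitation. Constants are not optimized.

## Appendix B: Proofs

### B.1 Proof of Lemma 6

Define $U$ and $W$ on the tree by backward induction, with $U=f$ and $W=g$ at the leaves.

- At a judge node, $U$ is the $J$-average of its values at the children, and $W$ is the maximum of its values there.
- At a responder node, $U$ is the maximum, and $W$ is the $R$-average.

At the root, $U$ and $W$ equal the two maxima in the statement.

Now let $J$ and $R$ play. At a judge node $z$ with random child $z'$,

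$$\mathbb E[U(z')W(z')]\le W(z)\,\mathbb E[U(z')]=U(z)W(z).$$

The same holds at a responder node with $U$ and $W$ exchanged. So $UW$ is a supermartingale, and its expectation at the leaves is at most its value at the root. ∎

### B.2 Proof of Lemma 5

Let $\phi(t)=t\ln t-t+1\ge0$, with $\phi(0)=1$.

**Step 1: two scalar inequalities.** We claim that for all $j,r\ge0$ and $T>e$,

$$(j-1)(1-r)\le\phi(j)+\phi(r),\tag{1}$$

$$(j-1)(1-r)\le\frac{\phi(j)+\phi(r)}{\ln T-1}+2\sqrt{T\phi(j)\phi(r)}.\tag{2}$$

Both inequalities are symmetric in $j$ and $r$, and the left side is positive only if $j$ and $r$ lie on opposite sides of $1$. So assume $j>1$ and $u=1-r\in(0,1]$.

The function $t\mapsto(t-1)u-\phi(t)$ is maximized at $t=e^u$. Hence

$$(j-1)u-\phi(j)\le e^u-1-u=\sum_{i\ge2}\frac{u^i}{i!}\le\sum_{i\ge2}\frac{u^i}{i(i-1)}=\phi(1-u),$$

which is (1).

If $j\ge T$, then $\phi(j)\ge j(\ln T-1)$, so the first term of (2) suffices. If $j<T$, we use $\phi''(t)=1/t$ and $\phi(1)=\phi'(1)=0$. These give $\phi(j)\ge(j-1)^2/(2T)$ and $\phi(r)\ge u^2/2$, so the second term suffices.

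**Step 2: the shortfall is a covariance.** Put $J_\theta=\mathbb E_\pi[J\mid\theta]$ and $\bar J=\mathbb E_\pi J$. Let $Q=\bar J\bar R$, a distribution on the leaves. Define

$$j=\frac{J_\theta(\tau)}{\bar J(\tau)},\qquad r=\frac{R_\theta(\tau)}{\bar R(\tau)}.$$

If a denominator vanishes, so does the numerator for every $\theta$ in the support, and we set the ratio to $1$. Then $\mathbb E_\theta j=\mathbb E_\theta r=1$ at every leaf.

Let $\mathbb E$ denote expectation over *independent* $\theta\sim\pi$ and $\tau\sim Q$. We have

$$\mathbb E[vjr]=\mathbb E_\pi\, a(J,R_\theta),\qquad\mathbb E[vj]=\mathbb E[vr]=\mathbb E[v]=a(\bar J,\bar R).$$

Thus $G=\mathbb E[v(j-1)(r-1)]$. Each $J_\theta R_\theta$ is a probability distribution, so $\mathbb E[jr]=1$ and $\mathbb E[(j-1)(r-1)]=0$. Subtracting gives

$$G=\mathbb E\big[(1-v)(j-1)(1-r)\big].\tag{3}$$

**Step 3: information.** Let $f(\tau)=\mathbb E_\theta\phi(j)$ and $g(\tau)=\mathbb E_\theta\phi(r)$.

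Suppose the imitator plays $R'$ against the judge. The transcript has law $J_\theta R'$ given $\theta$, and marginal law $\bar JR'$. Its mutual information with $\theta$ is therefore

$$\sum_\tau\bar JR'\;\mathbb E_\theta[j\ln j]=\sum_\tau\bar JR'f.$$

Similarly, playing $J'$ against the target yields information $\sum_\tau J'\bar Rg$. All these quantities are at most $\eta=\eta(\pi)$. Taking $R'=\bar R$ and $J'=\bar J$, and then applying Lemma 6, gives

$$\mathbb E_Qf\le\eta,\qquad\mathbb E_Qg\le\eta,\qquad\mathbb E_Q[fg]\le\eta^2.\tag{4}$$

Equations (1), (3) and (4) give $G\le2\eta$. This proves part 1.

**Step 4: rejections are rare.** Part 2 follows from part 1 if $\eta=0$, and from $G\le1$ if $\eta\ge1$. Assume $0<\eta<1$ and put $\lambda=\lambda_\sigma(\eta)$. By the hypothesis and part 1,

$$Q(v=0)=1-a(\bar J,\bar R)\le\sigma+G\le\sigma+2\eta\le3e^{1-\lambda}.$$

Apply Cauchy–Schwarz over $\theta$, then over $\tau$, and use (4):

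$$\mathbb E\Big[(1-v)\sqrt{\phi(j)\phi(r)}\Big]\le\mathbb E_Q\big[(1-v)\sqrt{fg}\big]\le\sqrt{Q(v=0)\,\mathbb E_Q[fg]}\le\eta\sqrt{3e^{1-\lambda}}.$$

Substitute (2) into (3) with $T=e^{1+\lambda/2}$. Since $e^{1-u}\le1/u$ for $u>0$,

$$G\le\frac{4\eta}\lambda+2\sqrt3\,e^{1-\lambda/4}\,\eta\le\frac{(4+8\sqrt3)\,\eta}{\lambda}\le18F_\sigma(\eta).\qquad∎$$

### B.3 Proof of Theorem 2

Fix a finitely supported prior $\pi_0$ on pairs $(\theta,J)$. The *greedy process* repeatedly runs a session attaining $\eta(\pi_t)$ and updates $\pi_t$ to $\pi_{t+1}$ by Bayes' rule. By the chain rule for mutual information, for every $m$,

$$\sum_{t=0}^{m-1}\mathbb E\,\eta(\pi_t)\le H(\theta).\tag{5}$$

Let the imitator choose $t$ uniformly from $\{0,\dots,n\}$, run $t$ greedy sessions, and play the strategy $\bar R$ of $\pi_t$. The expected advantage is $\frac12\mathbb E\,G(\pi_t)$. By Lemma 5, equation (5) and Gibbs' inequality, this is at most

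$$\frac{H(\theta)}{n+1}\le\mathbb E_{\pi_0}\frac{\ln(1/w(\theta))}{n+1}.$$

It remains to remove the prior. There are finitely many deterministic $n$-session imitators. Randomized imitators therefore form a compact simplex, on which the advantage against a fixed pair $(\theta,J)$ is affine.

Take any finite set of pairs, and consider the zero-sum game whose payoff is the advantage minus $\ln(1/w(\theta))/(n+1)$. Against every distribution on the pairs, some imitator has payoff at most $0$. By the minimax theorem, one randomized imitator has payoff at most $0$ against every pair in the set.

Each pair thus defines a closed subset of the simplex, and any finitely many of these subsets intersect. By compactness, they all intersect. ∎

### B.4 Unbounded Conversations and Proof of Corollary 3

Consider a finite family of agents that exchange strings and whose games against themselves end almost surely. Given $\delta>0$, choose a finite set of transcripts that has probability at least $1-\delta$ in each of these games. Form the tree of their prefixes. At each internal node, merge all other messages into one move that leads to a rejecting leaf.

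This truncation lowers each $s_B$ by at most $\delta$. An imitator for the truncated family can be run against the original family, abandoning any session that leaves the tree. Its acceptance probability can only increase. So our upper bounds carry over with an additive loss of $\delta/2$, and with $\sigma+\delta$ in place of $\sigma$.

For the corollary, agents with $|B|>n$ satisfy the bound trivially. There are finitely many others. Apply Theorem 2 to them with $w(B)=2^{-|B|}$, which is allowed by Kraft's inequality. The advantage is at most $|B|\ln2/(n+1)+\delta/2$. This is at most $|B|/(n+1)$ for small $\delta$. ∎

### B.5 Proof of Theorem 7

Write $F=F_\sigma$. This function is nondecreasing and $F(1)=1$. Since $\lambda_\sigma(x)\le\lambda_\sigma(2x)+\ln2\le2\lambda_\sigma(2x)$, we also have

$$F(2x)\le4F(x).\tag{6}$$

Call a finitely supported prior *admissible* if $a(J,R_\theta)\ge1-\sigma$ on its support. Posteriors of admissible priors are admissible. Let $V(m)$ be the least nonnegative number such that every admissible prior has an imitator that uses at most $m$ sessions and has expected shortfall at most $V(m)$. The shortfall is twice the advantage. The function $V$ is nonincreasing and at most $1$.

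We claim that

$$V(2m)\le18F(8k/m)+\tfrac18V(m).\tag{7}$$

Run the greedy process. At the first $t<m$ with $\eta(\pi_t)\le8k/m$, stop and play $\bar R$. By Lemma 5, the conditional expected shortfall is at most $18F(8k/m)$.

If there is no such $t$, then $\sum_{t<m}\eta(\pi_t)>8k$. By (5), the bound $H(\theta)\le k$ and Markov's inequality, this has probability at most $1/8$. In that case, spend the remaining $m$ sessions on an optimal imitator for the prior $\pi_m$. This proves (7).

Let $C_1=2\cdot18\cdot256$. We show by induction that $V(m)\le C_1F(k/m)$ for $m=k,2k,4k,\dots$ The case $m=k$ is immediate. For the inductive step, (6) and (7) give

$$V(2m)\le18\cdot256\,F\Big(\frac k{2m}\Big)+\frac{4C_1}8F\Big(\frac k{2m}\Big)=C_1F\Big(\frac k{2m}\Big).$$

For general $n\ge k$, choose such an $m$ with $m\le n<2m$. Then $V(n)\le V(m)\le4C_1F(k/n)$.

Finally, apply the minimax and compactness argument of Appendix B.3 to the pairs with $a(J,R_\theta)\ge1-\sigma$. It gives one imitator that holds the advantage to $2C_1F(k/n)$ against all of them. ∎

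### B.6 Proof of Theorem 8

We first analyze a uniformly random $h$, and then show that $2^k$ sampled functions behave almost as well. For part 1, set

$$\lambda=\lambda_\sigma(k/n),\qquad q=\lceil4000\,n\lambda/k\rceil,\qquad N=10n^2,\qquad\rho=\sigma+\frac{1-\sigma}q.$$

We have $q\le8000\,n\lambda/k$. Also $\lambda\le1+\ln n\le k$, so $q\le4000n$.

We bound the average advantage over the family, so the imitator may be taken deterministic. We may also assume that it completes exactly $n$ sessions and sends only valid messages. An invalid or missing message reveals nothing about $h$, and can be replaced by a valid one whose answer is ignored. An invalid final reply is always rejected. We define the imitator arbitrarily, subject to these rules, on views that cannot occur.

A *reply session* is one in which the specimen responds, and a *verdict session* is one in which it judges. Each has a challenge $x$ and a reply $y$. A verdict session is a *hit* if $y=h(x)$. Let $x^*$ and $y^*$ be the challenge and reply in the final test, and define the event

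$$E=\{\text{there are at most }16n/q\text{ hits, and }y^*=h(x^*)\}.$$

**Step 1: for uniformly random $h$, every imitator has $\Pr[E]\ge1/(2q)$.**

Call a verdict session *ordinary* if, when the imitator submits $y$, two conditions hold:

- no verdict has yet been given on the same challenge $x$;
- fewer than $q/2$ reply sessions have used $x$.

In an ordinary session, conditional on the imitator's view, $h(x)$ is uniform on the values not yet seen as specimen replies to $x$. There are more than $q/2$ such values. The expected number of ordinary hits is therefore at most $2n/q$, and it exceeds $14n/q$ with probability at most $1/7$.

With probability at least $1-n^2/N-n/N\ge4/5$, the challenges of the verdict sessions are distinct and $x^*$ occurs in no session. When the challenges are distinct, at most $2n/q$ verdict sessions fail to be ordinary.

So with probability at least $4/5-1/7>1/2$, there are at most $16n/q$ hits and $x^*$ is new. Conditional on this event and on the view, $h(x^*)$ is uniform. The claim follows.

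**Step 2: on $E$, likelihood ratios are small.**

In the *null experiment*, the specimen's challenges are uniform on $[N]$, its replies are uniform on $[q]$, and each verdict is an independent rejection with probability $\rho$.

Let $\omega$ list the challenge, reply and type of each session, where the type is reply, accepted or rejected, followed by $(x^*,y^*)$. There are at most $(3Nq)^{n+1}$ possible lists.

The likelihood ratio of a run against $B_h$ to the same run in the null experiment is a function $L_h(\omega)$ that does not depend on the imitator. It has one factor for each session:

| Session | $y\ne h(x)$ | $y=h(x)$ |
|---|---|---|
| reply | $q/(q-1)$ | $0$ |
| accepted | $(1-\sigma)/(1-\rho)=q/(q-1)$ | $0$ |
| rejected | $\sigma/\rho\le1$ | $1/\rho$ |

The event $E$ is determined by $h$ and $\omega$. Put $Z_h(\omega)=L_h(\omega)\mathbf 1_E$, so that $\Pr_{B_h}[E]=\mathbb E_{\rm null}Z_h(\omega)$.

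We have $\rho\ge\max\{\sigma,1/q\}\ge\max\{\sigma,k/n\}/(8000\lambda)$. Hence

$$1+\ln(1/\rho)\le\lambda+\ln8000+\ln\lambda\le11\lambda.$$

It follows that

$$Z_h\le\exp\Big(\frac{2n}q+\frac{16n}q\ln\frac1\rho\Big)\le\exp\Big(\frac{176\,n\lambda}q\Big)\le e^{0.044k}\le K,\qquad\text{where }K=2^{k/10}.$$

**Step 3: sampling the family.**

Draw $h_1,\dots,h_M$ independently and uniformly, with $M=2^k$. For a fixed $\omega$, Hoeffding's inequality shows that

$$\frac1M\sum_{i=1}^MZ_{h_i}(\omega)\ \ge\ \mathbb E_hZ_h(\omega)-\frac1{4q}\tag{8}$$

fails with probability at most $\exp\big(-M/(8q^2K^2)\big)$.

Since $q\le4000\cdot2^{k/10}$, we have $M/(8q^2K^2)=\Omega(2^{3k/5})$. The logarithm of the number of lists is at most $(n+1)\ln(3Nq)=O(k2^{k/10})$. So for $k\ge k_0$, some choice of $h_1,\dots,h_M$ satisfies (8) for every $\omega$ at once. Fix this choice.

Now take any imitator, including one designed for this family. Average (8) over its null experiment and apply Step 1:

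$$\frac1M\sum_i\Pr_{B_{h_i}}\big[y^*=h_i(x^*)\big]\ \ge\ \frac1M\sum_i\Pr_{B_{h_i}}[E]\ \ge\ \frac1{2q}-\frac1{4q}=\frac1{4q}.$$

The advantage of $B_h$ is exactly $\frac{1-\sigma}2\Pr_{B_h}[y^*=h(x^*)]$. Its average over the family is therefore at least

$$\frac1{16q}\ge\frac{F_\sigma(k/n)}{128000}.$$

This proves part 1.

For part 2, take $q=\lceil4000n/k\rceil$ instead. A relaying imitator submits only pairs $(x,y)$ that also occur in a reply session. On such lists, any hit forces $L_h=0$, so $Z_h\le e^{2n/q}\le K$. Step 1 is unchanged, and Step 3 applies with the union bound restricted to these lists. The average advantage is at least $1/(16q)\ge k/(128000\,n)$. ∎

### B.7 Proof of Theorem 1

The upper bound is Theorem 7 with $J=J_B$. For $\sigma\le\frac12$, the lower bound is Theorem 8. For $\sigma>\frac12$, use the family for $\frac12$ and the inequality $F_{1/2}\ge F_\sigma/2$.

For the last assertion, put $\lambda=\lambda_\sigma(\epsilon)$ and $x=\epsilon\lambda$. Then

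$$\lambda/2\le\lambda-\ln\lambda\le\lambda_\sigma(x)\le\lambda,$$

so $\epsilon\le F_\sigma(x)\le2\epsilon$. Moreover, $F_\sigma(ty)\ge tF_\sigma(y)$ for all $t\ge1$ and $y>0$.

It follows that $\Delta\le\epsilon$ when $n$ is a sufficiently large constant multiple of $k/x$, and $\Delta>\epsilon$ when $n$ is a sufficiently small one. Both values of $n$ lie in $[k,2^{k/10}]$ for $2^{-k/20}\le\epsilon\le\epsilon_0$, provided $\epsilon_0$ is small and $k_0$ is large. Since $\Delta$ is nonincreasing in $n$, the assertion follows. ∎
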